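# Second order optimality and sensitivity for nondifferentiable multiobjective variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective variational problems with fixed end points and no pointwise constraints. The $i$th objective contains the term $\int (x^TB_i(t)x)^{1/2}dt$, where $B_i$ is continuous and positive semidefinite, with range $R_i$ independent of $t$. Suppose that the ranges have the Chinese remainder property $R_i\cap\sum_{j\in S}R_j=\sum_{j\in S}(R_i\cap R_j)$, as is always the case for two objectives. We then compute the second epi-derivative in $H^1$ of a weighted sum of these terms at every $W^{2,\infty}$ curve, with no hypothesis on the sets where the roots vanish. For regular integrands with bounded second derivatives, this gives a necessary and sufficient condition for strict efficiency of order two at a regular Kuhn–Tucker point with positive weights. In the strongly convex case it gives directional differentiability of the efficient solution with respect to positive weights. Conversely, for constant matrices none of whose ranges lies in the sum of the others, each of these conclusions fails for suitable $C^\infty$ data whenever the property fails.

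## 1. Introduction

Mond [14] studied programs whose objective contains the square root of a positive semidefinite quadratic form, and Chandra, Craven and Husain [2] treated their continuous analogue. Bector and Husain [1] developed duality for multiobjective variational problems. Liu [12] and Kim and Kim [11] combined the two settings. In [11] each objective has its own term $\int(x^TB_ix)^{1/2}dt$, and weak, strong and converse duality are considered under generalized $(F,\rho)$-convexity.

In this approach each root is replaced by a linear minorant, and a convexity assumption is imposed on what remains. The curvature of the roots is lost, so the resulting criteria for efficiency are only sufficient. To decide which Kuhn–Tucker points are efficient, and how they move with the weights, one needs the second variation of the roots.

The appropriate notion is the second epi-derivative of Rockafellar [16] and Do [8]. Its use in conditions without a gap is illustrated in [5]. The closest earlier results concern the single scalar term $\int|x|$ on $H_0^1$, also in several independent variables. De los Reyes and Meyer [7] obtained directional differentiability of solutions under assumptions on the active set. Christof and Meyer [4] weakened these assumptions and found a curvature term carried by the zero set; see also [3,6]. Our point terms are the vector form of theirs, and we claim no novelty for one scalar root.

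Several objectives raise a different question: *is the second variation of a sum of roots the sum of their second variations?* In finite dimensions it always is. In $H^1$ a variation has to be corrected near the degenerate zeros of each root, and the corrections required by different roots may conflict.

In this paper we show that the answer is governed by the position of the ranges of the $B_i$, which we assume independent of $t$. If they have the Chinese remainder property, the second variation is additive and explicit at every $W^{2,\infty}$ curve (Theorem 1). This covers any two matrices and any number of commuting constant matrices. Under the hypotheses of Sections 4 and 5 we deduce second order conditions without a gap, and differentiability of efficient solutions. For constant matrices with no range contained in the sum of the others, the property is also necessary (Theorem 5). Thus a theory that always holds for two objectives can fail for three. We treat positive weights, and we omit the pointwise constraints $g\le0$ of [11].

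The lattice structure of $H^1$ was exploited in sensitivity analysis by Mignot [13]. We combine it with the classical linear algebra of distributive families of subspaces [15, Chapter 1] and with a Whitney decomposition in the manner of Fefferman and Phong [9].

## 2. Notations and preliminary results

Let $I=[a,b]$, $P=\{1,\dots,p\}$ and $V=H_0^1(I,\mathbb R^n)$, with $\|h\|^2=\int_I|\dot h|^2dt$. Weak convergence in $V$ implies uniform convergence. The letters $c,C$ denote positive constants. In integrands we put $0/0=0$ and $y/0=\infty$ for $y>0$. Consider the problem

$$\text{(MP)}\quad\text{Minimize }(J_1(x),\dots,J_p(x))\quad\text{subject to }x\in H^1(I,\mathbb R^n),\ x(a)=\alpha,\ x(b)=\beta,$$

where

$$J_i(x)=F_i(x)+\int_I|x|_i\,dt,\qquad F_i(x)=\int_If^i(t,x,\dot x)\,dt,\qquad |z|_i=(z^TB_i(t)z)^{1/2}.$$

We assume throughout:

**(A1)** $B_i(t)$ is symmetric, positive semidefinite and continuous in $t$, and its range $R_i$ does not depend on $t$.

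**(A2)** $f^i(t,x,v)$ is $C^2$, its second derivatives in $(x,v)$ are bounded, $f^i_{vv}\ge0$, and $\sum_if^i_{vv}\ge\kappa\,\mathrm{Id}$ for some $\kappa>0$.

Let $\Pi_i$ be the orthogonal projection onto $R_i$. Then $|z|_i$ and $|\Pi_iz|$ are comparable, uniformly in $t$.

**Definition 1** (cf. [10]). Consider, for a feasible $\bar x$, the inequality
$$\max_i\,[J_i(x)-J_i(\bar x)]\ge\mu\|x-\bar x\|^2\quad\text{for all feasible $x$ near $\bar x$ in $H^1$}.\tag{1}$$
The point $\bar x$ is *locally weakly efficient* if (1) holds with $\mu=0$. It is *strictly efficient of order two* if (1) holds with some $\mu>0$.

**Definition 2.** *Multipliers* at $\bar x$ are measurable functions $\omega_i:I\to R_i$ with $|\omega_i|_i\le1$ and $\bar x^TB_i\omega_i=|\bar x|_i$. Put
$$\ell_i(h)=F_i'(\bar x)h+\int_Ih^TB_i\omega_i\,dt .$$
We call $(\bar x,\tau,\omega)$ a *Kuhn–Tucker point* if $\bar x$ is feasible, $\tau_i>0$, $\sum\tau_i=1$ and $\sum\tau_i\ell_i=0$ on $V$.

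The function $\psi_i(t,z)=|z|_i-z^TB_i\omega_i$ is nonnegative and sublinear in $z$, and it vanishes at $z=\bar x(t)$. We usually omit $t$. Expanding squares gives
$$2|z|_i\,\psi_i(z)=\big|z-|z|_i\omega_i\big|_i^2\qquad\text{if }|\omega_i|_i=1,\tag{2}$$
$$\psi_i(\lambda\bar x+z)\le\frac{|z|_i^2}{2\lambda|\bar x|_i}\qquad\text{if }\lambda>0.\tag{3}$$
For $s>0$ and $h\in V$ let
$$Q_{i,s}(h)=\frac2{s^2}\int_I\psi_i(\bar x+sh)\,dt,\qquad F_{i,s}(h)=\frac2{s^2}\big[F_i(\bar x+sh)-F_i(\bar x)-sF_i'(\bar x)h\big].$$
Then
$$J_i(\bar x+sh)-J_i(\bar x)=s\ell_i(h)+\tfrac12s^2\big[F_{i,s}(h)+Q_{i,s}(h)\big].\tag{4}$$
We write $F_i''(h)$ for the classical second variation of $F_i$ at $\bar x$.

**Lemma 1.** *At a Kuhn–Tucker point, $\bar x\in W^{2,\infty}$.*

**Proof.** With $f=\sum\tau_if^i$, the function $f_v(t,\bar x,\dot{\bar x})$ is a primitive of $f_x+\sum\tau_iB_i\omega_i$. By (A2), the map $v\mapsto f_v(t,x,v)$ has a global inverse which is $C^1$ in all variables. Hence $\dot{\bar x}$ is continuous. The primitive is then Lipschitz, and so is $\dot{\bar x}$. □

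**Lemma 2.** *If $s_\nu\downarrow0$ and $h_\nu\rightharpoonup h$ in $V$, then*
$$F_{i,s_\nu}(h_\nu)=F_i''(h)+\int_I(\dot h_\nu-\dot h)^TG_{i\nu}(\dot h_\nu-\dot h)\,dt+o(1),$$
*where the matrices $G_{i\nu}(t)\ge0$ are uniformly bounded and $\sum_iG_{i\nu}\ge\kappa\,\mathrm{Id}$.*

**Proof.** By Taylor's formula, $F_{i,s_\nu}(h_\nu)$ is the integral of a quadratic form in $(h_\nu,\dot h_\nu)$ whose matrix is an average of Hessians of $f^i$. These matrices converge boundedly in measure to the Hessian along $\bar x$. Expand with $h_\nu=h+(h_\nu-h)$. The mixed terms tend to zero by weak convergence, and terms containing an undifferentiated $h_\nu-h$ tend to zero by uniform convergence. □

**Definition 3.** The ranges have the *Chinese remainder property* if
$$R_i\cap\sum_{j\in S}R_j=\sum_{j\in S}(R_i\cap R_j)\qquad\text{for all }i\in P,\ S\subset P.\tag{C}$$

This is automatic for $p\le2$. It also holds when all the $R_i$ are spanned by subsets of one basis, as for commuting constant matrices, nested ranges or independent ranges.

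Vectors $z_i\in R_i$, $i\in S$, are called *compatible* if $z_i-z_j\perp R_i\cap R_j$ for all $i,j\in S$.

**Lemma 3.** *Property (C) holds if and only if, for every $S$ and every compatible family $(z_i)_{i\in S}$, there is $z$ with $\Pi_iz=z_i$ for $i\in S$.*

**Proof.** Assume (C) and use induction. Let $z$ serve for $S$, add an index $i$, and put $R_S=\sum_{j\in S}R_j$. Then $z-z_i$ is orthogonal to each $R_i\cap R_j$, hence to $R_i\cap R_S$. So $z-z_i=z'+z''$ with $z'\perp R_S$ and $z''\perp R_i$, and $z-z'$ serves for $S\cup\{i\}$.

If (C) fails for $i$ and $S$, choose $0\ne z_i\in R_i\cap R_S$ orthogonal to all $R_i\cap R_j$, $j\in S$, and put $z_j=0$ for $j\in S$. This family is compatible. A solution $z$ would give $|z_i|^2=z\cdot z_i=0$. □

A subspace $\mathcal H\subset H^1_0(I)$ is an *ideal* if $y\in H_0^1(I)$, $z\in\mathcal H$ and $|y|\le|z|$ imply $y\in\mathcal H$. A vector function belongs to $\mathcal H$ if its components do.

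**Lemma 4.** *Assume (C), and let $\mathcal H_1,\dots,\mathcal H_p$ be ideals. Let $g_i\in H^1_0(I,R_i)$ satisfy $\xi\cdot(g_i-g_j)\in\mathcal H_i+\mathcal H_j$ for all $i,j$ and $\xi\in R_i\cap R_j$. Then there is $g\in V$ with $\Pi_ig-g_i\in\mathcal H_i$ for all $i$.*

**Proof.** If $|y|\le|y_1|+|y_2|$, then $y'=\max(-|y_1|,\min(y,|y_1|))$ satisfies $|y'|\le\min(|y|,|y_1|)$ and $|y-y'|\le\min(|y|,|y_2|)$. Hence sums of ideals are ideals, and intersection distributes over sums.

Put $\mathcal H_T=\bigcap_{i\in T}\mathcal H_i$, with $\mathcal H_\emptyset=H_0^1(I)$. Let $E_T$ be an algebraic complement of $\sum_{T'\supsetneq T}\mathcal H_{T'}$ in $\mathcal H_T$. Then $\mathcal H_T=\sum_{T'\supset T}E_{T'}$. The sum of all the $E_T$ is direct. Indeed, if $\sum e_T=0$ and $T$ is minimal with $e_T\neq0$, then
$$e_T\in\mathcal H_T\cap\sum_{T'\not\subset T}\mathcal H_{T'}=\sum_{T'\not\subset T}\mathcal H_{T\cup T'},$$
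which is impossible. So $H_0^1(I)$ has an algebraic basis $(y_\nu)$ such that each $\mathcal H_i$ is spanned by a part of it.

Write $g_i=\sum_\nu y_\nu z_{i\nu}$ as finite sums, with $z_{i\nu}\in R_i$. For each $\nu$, the vectors $z_{i\nu}$ with $y_\nu\notin\mathcal H_i$ are compatible. Let $z_\nu$ be given by Lemma 3, and take $g=\sum y_\nu z_\nu$. □

## 3. The second variation

Fix $\bar x\in W^{2,\infty}(I,\mathbb R^n)$ and multipliers $\omega_i$. Put
$$u_i=\Pi_i\bar x,\qquad Z_i=\{u_i=0\},\qquad K_i=\{u_i=\dot u_i=0\}.$$
The points of $Z_i\setminus K_i$ are the simple zeros. There may be infinitely many of them, and $K_i$ may be a Cantor set of positive measure.

**Definition 4.** A function $h\in V$ is *$i$-admissible* if

(a) $\psi_i(h)=0$ a.e. on $Z_i$;

(b) each $t_0\in K_i$ has a neighborhood on which $u_i(t)\cdot h(t_0)\ge0$.

For such $h$ let
$$Q_i(h)=\int_{I\setminus Z_i}\frac{|h|_i^2-(h^TB_i\omega_i)^2}{|\bar x|_i}\,dt+2\sum_{t\in Z_i\setminus K_i}\frac{|h(t)|_i^2}{|\dot{\bar x}(t)|_i},\tag{5}$$
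and let $Q_i(h)=\infty$ otherwise.

The functional $Q_i$ is convex. Admissibility and the sum in (5) depend only on the values of $\Pi_ih$ on $Z_i$.

**Theorem 1** (Second Variation).

(i) *If $s_\nu\downarrow0$ and $h_\nu\rightharpoonup h$ in $V$, then $\liminf Q_{i,s_\nu}(h_\nu)\ge Q_i(h)$ for each $i$.*

(ii) *Assume (C). If $Q_i(h)<\infty$ for all $i$, then there is a family $h_s\to h$ in $V$ such that $Q_{i,s}(h_s)\to Q_i(h)$ as $s\downarrow0$, for all $i$ simultaneously.*

*Thus, under (C) and for positive weights, $\sum\tau_iQ_{i,s}$ converges to $\sum\tau_iQ_i$ in the sense of Mosco.*

The proof occupies the rest of this section. In Lemmas 5–7 we fix $i$ and drop it. We write $k=\Pi_ih$ and $\hat u=u/|u|$, and $z^\perp=z-(z\cdot\hat u)\hat u$ off $Z$. On $Z$ we put $z^\perp=0$. The numerator in the integral in (5) is $\min_\lambda|k-\lambda u|_i^2$, so the integrand is comparable to $|k^\perp|^2/|u|$.

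We need two observations. First, suppose that this integral is finite, and let $t_0$ be a simple zero. Then $k(t_0)=\lambda\dot u(t_0)$ for some $\lambda$, since otherwise the integral diverges logarithmically. If $h_s\to h$ uniformly and $L\ge|\lambda|$, the substitution $t=t_0+sr$ gives
$$\frac2{s^2}\int_{|t-t_0|\le Ls}\psi(\bar x+sh_s)\,dt\to2|\dot u(t_0)|_i\int_{-L}^L\big[|r+\lambda|-(r+\lambda)\operatorname{sgn}r\big]dr=\frac{2|k(t_0)|_i^2}{|\dot u(t_0)|_i}.\tag{6}$$
At an end point of $I$ the limit is zero.

Second, let $|\dot u|\le\eta$ and $|k-k_0|\le|k_0|/100$ on an interval $G$. Let $t'\in G\setminus Z$ satisfy $|\hat u(t')\cdot k_0|\le\frac35|k_0|$. Suppose that $G$ contains an interval with end point $t'$ and length $\vartheta|u(t')|/\eta$, where $\vartheta\le1/10$. On that interval $|u-u(t')|\le|u(t')|/10$, so $|\hat u\cdot k_0|\le\frac45|k_0|$ and $|k^\perp|\ge|k_0|/2$. Hence
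$$\int_G\frac{|k^\perp|^2}{|u|}\,dt\ge\frac{\vartheta|k_0|^2}{5\eta}.\tag{7}$$

**Lemma 5.** *Assertion (i) holds.*

**Proof.** We may suppose that $Q_{s_\nu}(h_\nu)$ has a finite limit. The contribution of $Z$ is $2s_\nu^{-1}\int_Z\psi(h_\nu)dt$, which gives (a). Off $Z$ the integrands converge to the integrand in (5), so that integral is finite by Fatou's lemma. Now apply (6) at finitely many simple zeros and Fatou's lemma outside the shrinking windows. This shows that the limit is at least the right side of (5).

It remains to prove (b). Let $t_0\in K$ and $k_0=k(t_0)\ne0$. Given $\eta>0$, take an interval $G$ around $t_0$ on which $|\dot u|\le\eta$ and $|k-k_0|\le|k_0|/100$. Since $|u(t')|\le\eta|t'-t_0|$, estimate (7) is available with $\vartheta=1/10$. For small $\eta$ it forces $|\hat u\cdot k_0|>\frac35|k_0|$ on $G\setminus Z$.

Suppose that $u(t_1)\cdot k_0<0$ for some $t_1\in G$. Let $t_2$ be the first zero of $u$ on the way from $t_1$ to $t_0$. Then $\hat u\cdot k_0<-\frac35|k_0|$ between $t_1$ and $t_2$. Consider the part of this interval within distance $s_\nu|k_0|/(100\eta)$ of $t_2$. There, for large $\nu$, the vector $u/s_\nu+\Pi_ih_\nu$ is within $|k_0|/10$ of $k_0$ and makes an obtuse angle with $\omega$. By (2), $\psi\ge c|k_0|$ at this vector. Hence $Q_{s_\nu}(h_\nu)\ge c|k_0|^2/\eta$, a contradiction for small $\eta$. □

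Now put $\varrho=(|u|+|\dot u|^2)^{1/2}$. This function vanishes exactly on $K$. It is Lipschitz, because $|(\varrho^2)'|\le(1+2\|\ddot u\|_\infty)\varrho$. Define
$$\mathcal H=\Big\{y\in H_0^1(I):\int_I\frac{y^2}{|u|}<\infty\Big\},\qquad\mathcal W=\Big\{y\in H^1(I):\int_I\frac{y^2}{\varrho^2}<\infty\Big\}.$$
Then $\mathcal H$ is an ideal and $\mathcal H\subset\mathcal W$. Since $u$ and $\varrho$ are Lipschitz, elements of $\mathcal H$ vanish on $Z$ and elements of $\mathcal W$ vanish on $K$.

Fix a small $\gamma>0$, depending only on $\bar x$ and $I$. Cover $I\setminus K$ by the maximal closed dyadic subintervals $\Delta$ of $I$ with $|\Delta|\le\gamma\varrho_\Delta$, where $\varrho_\Delta=\min_\Delta\varrho$. By maximality, $|\Delta|\ge\gamma\varrho_\Delta/4$. Let $\Delta^*$ be the set of points of $I$ within distance $2\gamma\varrho_\Delta$ of $\Delta$. Then $\varrho_\Delta/2\le\varrho\le2\varrho_\Delta$ on $\Delta^*$, and the $\Delta^*$ have bounded overlap.

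On each $\Delta$, either $|u|\ge\varrho_\Delta^2/2$ throughout, or $e\cdot\dot u\ge\varrho_\Delta/2$ throughout for some unit vector $e$. So $\Delta$ contains at most one zero, and
$$|\{t\in\Delta:|u|\le y\}|\le\frac{Cy}{\varrho_\Delta}\quad(y>0),\qquad\int_\Delta\frac{|\dot u^\perp|^2}{|u|}\,dt\le C\varrho_\Delta.\tag{8}$$
The second estimate follows by integrating $(\hat u\cdot\dot u)'=|\dot u^\perp|^2/|u|+\hat u\cdot\ddot u$. Finally, the inequality $\max_\Delta w^2\le2|\Delta|^{-1}\int_\Delta w^2+2|\Delta|\int_\Delta\dot w^2$ gives
$$\sum_\Delta\varrho_\Delta^{-1}\max_\Delta w^2<\infty\qquad(w\in\mathcal W).\tag{9}$$

**Lemma 6.** *Let $Q(h)<\infty$, and suppose that $\hat u\cdot k\ge-w$ off $Z$ for some nonnegative $w\in\mathcal W$. Then $Q_s(h)\to Q(h)$.*

**Proof.** The set $Z$ contributes nothing, by (a). Off $Z$ we have
$$\frac2{s^2}\psi(u+sk)\le C\frac{|k^\perp|^2}{|u|}+\frac{Cw}s\mathbf 1_{\{|u|\le2sw\}}.\tag{10}$$
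Indeed, if $s\,\hat u\cdot k\ge-|u|/2$, this follows from (3) with $\lambda\ge1/2$. Otherwise $|u|\le2sw$, and sublinearity gives $\psi(u+sk)\le\psi(u+sk^\perp)+Csw$.

By (8), the integral of the right side of (10) over $\Delta$ is at most
$$C\int_\Delta\frac{|k^\perp|^2}{|u|}\,dt+C\varrho_\Delta^{-1}\max_\Delta w^2 .$$
This bound is independent of $s$, and it is summable by (9). So it suffices to consider a finite union of intervals $\Delta$. Such a union contains finitely many zeros, all simple. For large $L$ and small $s$, the last term of (10) vanishes on it outside the windows in (6). Dominated convergence and (6) give $\limsup Q_s(h)\le Q(h)$. Lemma 5 gives the reverse inequality. □

The next lemma isolates the part of $k$ that prevents the use of Lemma 6.

**Lemma 7.** *Let $Q(h)<\infty$. There is a nonnegative $w\in\mathcal W$ such that $|k|\le w$ on*
$$E=\{t\notin K:\ |u|\le\gamma^2\varrho^2\ \text{ or }\ |u\cdot k|\le\tfrac12|u||k|\}.$$
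*Let $O^\pm=\{|k|>w,\ \pm u\cdot k>0\}$. Put $\theta=1-w/|k|$ on $O^-$ and $\theta=0$ elsewhere. Then $\theta k\in V$, and*
$$(1-\theta)|k|\le w\qquad\text{off }Z\cup O^+.\tag{11}$$

**Proof.** Let $t_1\in\Delta\cap E$, and let $k_0$ be a value of $k$ of maximal norm on $\Delta^*$. We claim that
$$\frac{|k_0|^2}{\varrho_\Delta}\le C\int_{\Delta^*}\Big(|\dot k|^2+\frac{|k^\perp|^2}{|u|}\Big)dt+C\sum_{Z\cap\Delta^*}\frac{|k|^2}{|\dot u|}.\tag{12}$$
Let $k_0\neq0$. If $|k-k_0|>|k_0|/100$ somewhere on $\Delta^*$, the term $|\dot k|^2$ suffices. So suppose not; then $a,b\notin\Delta^*$. If $\Delta^*$ contains a zero of $u$, the last term suffices.

In the remaining case there is $t'$ with $|t'-t_1|\le\gamma\varrho_\Delta$ and $|\hat u(t')\cdot k_0|\le\frac35|k_0|$. If $t_1$ satisfies the second condition defining $E$, take $t'=t_1$. If it satisfies the first, then $|\dot u(t_1)|\ge\varrho_\Delta/2$ and
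$$u(t_1\pm\gamma\varrho_\Delta)=\pm\gamma\varrho_\Delta\dot u(t_1)+O(\gamma^2\varrho_\Delta^2).$$
The values of $\hat u$ at these two points are opposite up to $O(\gamma)$, and $t'$ exists by continuity. Now (7), with $\eta=2\varrho_\Delta$ and $\vartheta=\gamma/2$, proves (12).

The right sides of (12) are summable. By bounded overlap, the function
$$w(t)=\sum_{\Delta\cap E\ne\emptyset}\Big(\max_\Delta|k|\Big)\Big(1-\frac{\operatorname{dist}(t,\Delta)}{2\gamma\varrho_\Delta}\Big)^+$$
belongs to $\mathcal W$, and it dominates $|k|$ on $E$.

The function $(1-w/|k|)^+k$ belongs to $V$. We check that it vanishes at each boundary point $t$ of the open set $O^-$. If $t\notin K$ and $|k(t)|>w(t)$, then $t\notin E$, so $t$ lies in one of the open sets $O^\pm$, which is impossible. If $t\in K$, then (b) and the inequality $\hat u\cdot k<-|k|/2$ on $O^-$ give $k(t)=0$. Hence $\theta k\in V$. Inequality (11) follows from the definitions. □

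We restore the indices. The essential fact is that the functions $\theta_ik_i$ satisfy the hypothesis of Lemma 4, whatever the matrices are.

**Lemma 8.** *Let $Q_i(h)$ and $Q_j(h)$ be finite, and let $\xi\in R_i\cap R_j$. Then $\xi\cdot(\theta_ik_i-\theta_jk_j)\in\mathcal H_i+\mathcal H_j$.*

**Proof.** Let $|\xi|=1$. We have $\xi\cdot k_i=\xi\cdot k_j=\xi\cdot h$ and $\xi\cdot u_i=\xi\cdot u_j=\xi\cdot\bar x$. Since $\mathcal H_i+\mathcal H_j$ is an ideal, it suffices by symmetry to treat
$$\varphi=\big(|\xi\cdot\theta_ik_i|-|\xi\cdot\theta_jk_j|\big)^+=(\theta_i-\theta_j)^+|\xi\cdot h|\in H_0^1(I).$$
This function vanishes off $O_i^-$, and $|u_i|>\gamma^2\varrho_i^2$ on $O_i^-$. Consequently
$$y\in\mathcal W_i,\quad0\le y\le\varphi\quad\Longrightarrow\quad y\in\mathcal H_i.\tag{13}$$

Put $e_i=|k_i^\perp|$ and $e_j=|k_j^\perp|$, each perpendicular part being taken with respect to its own $u$. We claim that $\varphi\le e_i+e_j+w_j$. On $O_i^-$,
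$$\xi\cdot h=\lambda_i\,\xi\cdot\bar x+\xi\cdot k_i^\perp\qquad\text{with }\lambda_i<0.$$
At points of $Z_j$ we have $\xi\cdot\bar x=0$, so $|\xi\cdot h|\le e_i$. At points of $O_j^+$ the same identity holds for $j$ with $\lambda_j>0$, so $\xi\cdot h$ is a convex combination of $\xi\cdot k_i^\perp$ and $\xi\cdot k_j^\perp$. At all other points $\varphi\le(1-\theta_j)|k_j|\le w_j$ by (11). This proves the claim, and hence
$$\int_I\frac{\varphi^2}{(\varrho_i+\varrho_j)^2}\,dt<\infty .$$

Let $\chi=\varrho_i/(\varrho_i+\varrho_j)$. Off $K_i\cap K_j$ we have $|\dot\chi|\le C/(\varrho_i+\varrho_j)$, while $\varphi$ and $w_j$ vanish on $K_i\cap K_j$. Therefore
$$\chi\varphi\in\mathcal W_i,\qquad\varphi_1:=(1-\chi)\varphi\in\mathcal W_j,\qquad\varphi_2:=4\chi w_j\in\mathcal W_i .$$
In the decomposition
$$\varphi=\chi\varphi+\min(\varphi_1,\varphi_2)+(\varphi_1-\varphi_2)^+$$
the first two terms belong to $\mathcal H_i$ by (13). We show that the third belongs to $\mathcal H_j$. As $\varphi_1\in\mathcal W_j$, we need only consider the set $\{0<|u_j|\le\gamma^2\varrho_j^2\}$. There $|k_j|\le w_j$ and $|\dot u_j|\ge\varrho_j/2$. Take the scalar product of $\xi$ with the identity
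$$(\hat u_j\cdot\dot u_j)k_j-(\hat u_j\cdot k_j)\dot u_j=(\hat u_j\cdot\dot u_j)k_j^\perp-(\hat u_j\cdot k_j)\dot u_j^\perp .$$
Using $|\xi\cdot\dot u_j|=|\xi\cdot\dot u_i|\le\varrho_i$ and $|\dot u_j|\le|\hat u_j\cdot\dot u_j|+|\dot u_j^\perp|$, we obtain
$$|\dot u_j|\,|\xi\cdot h|\le w_j\varrho_i+|\dot u_j|e_j+2w_j|\dot u_j^\perp|.$$
Also $|\xi\cdot h|\le w_j$ and $\min(1,\varrho_i/\varrho_j)\le2\chi$. It follows that
$$(\varphi_1-\varphi_2)^+\le e_j+4w_j|\dot u_j^\perp|/\varrho_j .$$
The square of the right side, divided by $|u_j|$, is integrable by (8) and (9). □

Let $X$ be the space of $g\in V$ such that $\Pi_ig=0$ on $Z_i$ for all $i$ and
$$\|g\|_X^2=\|g\|^2+\sum_i\int_I\frac{|(\Pi_ig)^\perp|^2}{|u_i|}\,dt<\infty .$$
Let $X_0=\{g\in V:\Pi_ig\in\mathcal H_i\text{ for all }i\}$.

**Lemma 9.** *$X_0$ is dense in $X$.*

**Proof.** We show by induction on $|S|$ that $g\in X$ lies in the closure of $X_0$ if its support meets $Z_i$ only for $i\in S$. For $S=\emptyset$ we have $g\in X_0$.

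In general, let $\Pi$ be the orthogonal projection onto $\sum_{i\in S}R_i$. Then $g-\Pi g\in X_0$, and $\Pi g\in X$ vanishes on $\bigcap_{i\in S}Z_i$. By dominated convergence, $(1-\varepsilon/|\Pi g|)^+\Pi g\to\Pi g$ in $X$ as $\varepsilon\downarrow0$. The support of this truncation is covered by the open sets $I\setminus Z_i$, $i\in S$. A partition of unity splits it into functions to which the induction hypothesis applies. □

**Proof of Theorem 1.** Part (i) is Lemma 5. For (ii), Lemmas 8 and 4 give $g\in V$ with $\Pi_ig-\theta_ik_i\in\mathcal H_i$ for all $i$. In particular $g\in X$. Choose $g^\nu\in X_0$ with $g^\nu\to g$ in $X$, and put $h^\nu=h-g+g^\nu$.

We have $\Pi_ih^\nu=k_i$ on $Z_i$. So $h^\nu$ is $i$-admissible, $h^\nu\to h$ in $V$, and $Q_i(h^\nu)\to Q_i(h)$. Moreover $\Pi_ih^\nu=(1-\theta_i)k_i+r_i^\nu$ with $r_i^\nu\in\mathcal H_i$. By (11), Lemma 6 applies to $h^\nu$ with $w_i+|r_i^\nu|$ in place of $w$. Hence $Q_{i,s}(h^\nu)\to Q_i(h^\nu)$ for all $i$ and $\nu$. Take $h_s=h^{\nu(s)}$, with $\nu(s)\to\infty$ slowly enough. □

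**Remark 1.** For arbitrary ranges, (ii) still holds if $\varrho_i\ge c\operatorname{dist}(\cdot,K_i)$ whenever $K_i\ne\emptyset$. Indeed, Hardy's inequality then gives $|\theta_ik_i|\in\mathcal W_i$, and Lemma 6 applies to $h$ itself.

## 4. Optimality

Let $(\bar x,\tau,\omega)$ be a Kuhn–Tucker point. Section 3 applies by Lemma 1. Put
$$q(h)=\sum_i\tau_i\big[F_i''(h)+Q_i(h)\big],\qquad N=\{h\in V:\ell_i(h)=0\text{ for all }i\}.$$

**Definition 5.** The Kuhn–Tucker point is *regular* if $\ell_1,\dots,\ell_{p-1}$ are linearly independent on $X_0$.

This is a constraint qualification for the problem of minimizing one objective under bounds on the others. It is void for $p=1$.

**Theorem 2** (Sufficient Optimality). *If $q(h)>0$ for all $h\in N\setminus\{0\}$, then $\bar x$ is strictly efficient of order two.*

**Proof.** Otherwise there are $s_\nu\downarrow0$ and $h_\nu\rightharpoonup h$ with $\|h_\nu\|=1$ and $J_i(\bar x+s_\nu h_\nu)-J_i(\bar x)\le s_\nu^2/\nu$ for all $i$. By (4), $\ell_i(h)\le0$. Since $\sum\tau_i\ell_i=0$, we get $h\in N$. Multiplying (4) by $\tau_i$, summing and using Lemma 2, we find
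$$\sum_i\tau_i\big[F_i''(h)+Q_{i,s_\nu}(h_\nu)\big]+c\|h_\nu-h\|^2\le o(1).\tag{14}$$
Theorem 1(i) gives $q(h)\le0$, so $h=0$. Then (14) contradicts $\|h_\nu\|=1$. □

**Theorem 3** (Necessary Optimality). *Assume (C), and let the Kuhn–Tucker point be regular. If (1) holds with $\mu\ge0$, then $q(h)\ge2\mu\|h\|^2$ for all $h\in N$.*

**Proof.** Let $h\in N$ with $q(h)<\infty$, and take $h_s$ from Theorem 1(ii). Fix $\lambda\in(0,1)$ and put
$$m_i=\lambda^2F_i''(h)+\lambda Q_i(h),\qquad m=\sum\tau_im_i .$$
By regularity, $(\ell_1,\dots,\ell_p)$ maps a subspace $Y\subset X_0$ of dimension $p-1$ isomorphically onto $\tau^\perp$. The vector with components $\frac s2(m-m_i)-\lambda\ell_i(h_s)$ lies in $\tau^\perp$ and tends to zero. So there are $y_s\to0$ in $Y$ such that $g_s=\lambda h_s+(1-\lambda)y_s$ satisfies $\ell_i(g_s)=\frac s2(m-m_i)$ for all $i$.

By (3), $Q_{i,s}(y_s)\le\int_I|y_s|_i^2/|\bar x|_i\,dt\to0$. The convexity of $Q_{i,s}$, Lemma 2 and (4) now give
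$$J_i(\bar x+sg_s)-J_i(\bar x)\le\tfrac12s^2(m+o(1))\qquad\text{for all }i .$$
By (1), $m\ge2\mu\lambda^2\|h\|^2$. Let $\lambda\uparrow1$. □

**Corollary 1.** *Assume (C). A regular Kuhn–Tucker point is strictly efficient of order two if and only if $q>0$ on $N\setminus\{0\}$. If it is locally weakly efficient, then $q\ge0$ on $N$.*

**Example.** Let $n=p=1$, $I=[-1,1]$ and $J(x)=\int(\frac12\dot x^2-\frac12\lambda^2x^2+|x|)\,dt$, where $\pi/2<\lambda<\pi$. For $m>0$, let $\bar x$ be the odd function equal to $m\lambda^{-1}\sin\lambda t+\lambda^{-2}(1-\cos\lambda t)$ for $t\ge0$. It is a Kuhn–Tucker point for its own boundary values, and
$$q(h)=\int_I(\dot h^2-\lambda^2h^2)\,dt+\frac{2h(0)^2}m .$$
This form is positive definite on $\{h(0)=0\}$, and its minimum on $\{h(0)=1\}$ is $2(\lambda\cot\lambda+1/m)$. So $\bar x$ is a strict local minimizer of order two exactly when $1/m>-\lambda\cot\lambda$. The smooth part of $q$ is indefinite, so $\bar x$ never minimizes the functional in which the root has been linearized.

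## 5. Sensitivity of efficient solutions

In this section each $F_i$ is convex and $\sum F_i$ is strongly convex on the feasible set. For $\tau\in(0,\infty)^p$ the functional $\sum\tau_iJ_i$ then has a unique minimizer $x(\tau)$, which is efficient. Let $v(\tau)$ be the minimum value. Fix $\tau$ with $\sum\tau_i=1$. By the subdifferential sum rule, $\bar x=x(\tau)$ is a Kuhn–Tucker point for some $\omega$.

**Theorem 4** (Sensitivity). *Assume (C), and let $\sigma_s\to\sigma$ in $\mathbb R^p$ as $s\downarrow0$. Then $s^{-1}[x(\tau+s\sigma_s)-x(\tau)]$ converges in $V$ to the unique minimizer of*
$$M(h)=\tfrac12q(h)+\sum_i\sigma_i\ell_i(h).$$
*Moreover, $v(\tau+s\sigma)=v(\tau)+s\sum_i\sigma_iJ_i(\bar x)+s^2\min M+o(s^2)$.*

**Proof.** By (4), the difference quotient $h_s$ minimizes
$$M_s(h)=\sum_i\sigma_{s,i}\ell_i(h)+\tfrac12\sum_i(\tau_i+s\sigma_{s,i})\big[F_{i,s}(h)+Q_{i,s}(h)\big].\tag{15}$$
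Since $M_s(h_s)\le M_s(0)=0$, strong convexity shows that $h_s$ is bounded. Let $h_s\rightharpoonup h$ along a sequence. Lemma 2 and Theorem 1(i) give $M(h)<\infty$ and
$$M_s(h_s)\ge M(h)+c\|h_s-h\|^2+o(1).$$
Lemma 2 and Theorem 1(ii) give $\limsup M_s(h_s)\le\inf M$. Hence $h$ minimizes the strictly convex functional $M$, the convergence is strong, and $M_s(h_s)\to\min M$. For $\sigma_s=\sigma$, the last limit is the expansion of $v$. □

## 6. The converse theorem

**Theorem 5** (Converse). *Let the $B_i$ be constant, and suppose that no $R_i$ is contained in the sum of the others. If (C) fails, then:*

(i) *There is a problem (MP) with $C^\infty$ data and a regular $C^\infty$ Kuhn–Tucker point which is strictly efficient of order two, although $q(h)<0$ for some $h\in N$.*

(ii) *There is a problem (MP) with $f^i=\frac12|\dot x|^2+m_i(t)\cdot x$, $m_i\in C^\infty$, for which $\tau\mapsto x(\tau)$ is not directionally differentiable, even weakly, at $\tau=(1/p,\dots,1/p)$. At this point $\sum\tau_iQ_{i,s}$ has no Mosco limit.*

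**Proof.** We may suppose that $a<0<b$. Let $\tau_i=1/p$.

*Step 1. Linear algebra.* Take a minimal $S$ for which some compatible family $(z_i)_{i\in S}$ has no solution in Lemma 3. Then $|S|\ge3$, say $1,2,3\in S$. The orthogonal complement of $\{(\Pi_iz)_{i\in S}:z\in\mathbb R^n\}$ in $\prod_{i\in S}R_i$ consists of the families with sum zero. So there are $\xi_i\in R_i$ with
$$\sum_{i\in S}\xi_i=0,\qquad\sum_{i\in S}\xi_i\cdot z_i=1 .$$
By minimality, for $j=1,2,3$ there is $x^j$ with $\Pi_ix^j=z_i$ for $i\in S\setminus\{j\}$. Put $d_j=z_j-\Pi_jx^j$; then $\xi_j\cdot d_j=1$. For $j=1,2$ the vector $v_j=x^3-x^j$ satisfies
$$\Pi_jv_j=d_j,\qquad\Pi_3v_j=-d_3,\qquad\Pi_iv_j=0\quad(i\in S\setminus\{j,3\}).$$

By hypothesis, for each $i\in P$ there is $y_i$ with $\Pi_iy_i\ne0$ and $\Pi_ly_i=0$ for $l\ne i$. The relation $\sum\xi_i=0$ gives $\xi_j\cdot y_j=0$. Hence, for $j=1,2$, the vectors $\Pi_jy_j$ and $d_j$ are independent. Choose $\eta_j\in R_j$ with $\eta_j\cdot y_j=1$ and $\eta_j\cdot d_j=0$, and put $r(z)=(\eta_2-\eta_1)\cdot z$.

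*Step 2. The curve and a lower bound.* Let $\varepsilon,\delta,\zeta:I\to[0,1]$ be smooth, with $\varepsilon$ uniformly small, $\zeta(0)=1$ and $\zeta(a)=\zeta(b)=0$. Put
$$c_1=y_1-\delta v_1,\qquad c_2=y_2+\delta v_2,$$
$$\bar x=\sum_{i\notin S}y_i+\varepsilon(2c_1+c_2),\qquad h^*=\zeta(c_1+2c_2).$$
Then $\Pi_3\bar x=\varepsilon\delta d_3$, $\Pi_3h^*=-\zeta\delta d_3$ and $r(h^*(0))=1$.

Take $\omega_j=\Pi_jc_j/|c_j|_j$ for $j=1,2$, $\omega_3=d_3/|d_3|_3$, and $\omega_i=0$ for the other $i\in S$. For $i\notin S$ the function $u_i$ never vanishes, and $\omega_i=u_i/|u_i|_i$. These are smooth multipliers at $\bar x$. We take the boundary values of $\bar x$ as $\alpha,\beta$. By choosing a smooth linear term $m_i(t)\cdot x$ in $f^i$, we can give $\ell_i$ any prescribed smooth density.

Let $\Psi=\sum_{i\in S}\psi_i$, and let $z$ range over a bounded set. The vectors $\xi_1+\delta\eta_1\in R_1$ and $\xi_2-\delta\eta_2\in R_2$ are orthogonal to $\omega_1$ and $\omega_2$ respectively, and $\xi_3\cdot\omega_3>0$. By (2), and since $\psi_i(z)=|z|_i$ when $\omega_i=0$, each of
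$$|(\xi_1+\delta\eta_1)\cdot z|,\qquad|(\xi_2-\delta\eta_2)\cdot z|,\qquad-\xi_3\cdot z,\qquad|\xi_i\cdot z|\quad(i\in S\setminus\{1,2,3\})$$
is at most $C\Psi(z)^{1/2}$. As $\sum\xi_i=0$, it follows that $\delta\,r(z)\le C\Psi(z)^{1/2}$.

Now $\Psi(\bar x+sh)=s\Psi(z)$ with $z=h+(\varepsilon/s)(2c_1+c_2)$, and $r(z)=r(h)-\varepsilon/s$. Suppose that intervals $G_\nu$ shrink to $0$ and that
$$\sup_{G_\nu}\frac{\varepsilon}{s_\nu}\to0,\qquad\frac1{s_\nu}\int_{G_\nu}\delta^2\,dt\to\infty .\tag{16}$$
Integration over $G_\nu$ then shows that
$$h_\nu\rightharpoonup h,\quad r(h(0))>0\quad\Longrightarrow\quad\sum_{i\in S}Q_{i,s_\nu}(h_\nu)\to\infty .\tag{17}$$

*Step 3. Proof of (i).* Let $\varepsilon$ and $\delta$ be small positive multiples of $t^6$ and $t^2$. Then (16) holds for every $s_\nu\downarrow0$, with $G_\nu=\{|t|\le s_\nu^{2/11}\}$. On the other hand, Definition 4 gives $Q_i(h^*)=0$ for $i\in S$, and $Q_i(h^*)<\infty$ for $i\notin S$.

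Put $\Lambda(z)=(\eta_1\cdot z)^2-(\eta_2\cdot z)^2$, so that $\Lambda(h^*(0))=-3$. Choose $A$ with $3A>2\|h^*\|^2+\sum\tau_iQ_i(h^*)$. Then choose a smooth probability density $\phi$ so concentrated near $0$ that
$$A\Big|\int_I\phi\Lambda(h)\,dt-\Lambda(h(0))\Big|\le\tfrac12\|h\|^2\qquad(h\in V).$$
Let $f^i=\frac12|\dot x|^2+\frac12A\phi\Lambda(x)+m_i\cdot x$. Choose the $m_i$ so that $\ell_i(h)=\int\phi_i\,\eta_1\cdot h\,dt$, where $\phi_1,\dots,\phi_{p-1}\in C_c^\infty(0,b)$ are linearly independent and orthogonal to $\zeta$, and $\sum_{i\in P}\phi_i=0$. This gives a Kuhn–Tucker point. It is regular, because the functions $\phi_iy_1$ belong to $X_0$. We have $h^*\in N$ and $q(h^*)<0$.

Suppose that $\bar x$ is not strictly efficient of order two. Then (14) holds for some $h_\nu\rightharpoonup h$ with $\|h_\nu\|=1$. By (17), $r(h(0))\le0$. Also $Q_2(h)<\infty$. Finiteness of the integral in (5) and condition (b) make $\Pi_2h(0)$ a nonnegative multiple of $\Pi_2y_2$. Thus $0\le\eta_2\cdot h(0)\le\eta_1\cdot h(0)$. Hence $\Lambda(h(0))\ge0$ and $F_i''(h)\ge\frac12\|h\|^2$. Now (14) gives $h=0$ and $\|h_\nu\|\to0$, a contradiction.

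*Step 4. Proof of (ii).* Take compact intervals $G_\nu\subset(0,b)$ with disjoint neighborhoods, shrinking to $0$. Let $\delta$ be a sum of bumps of heights $\delta_\nu$ supported in $G_\nu$. Let $\varepsilon$ be a sum of disjointly supported bumps equal to constants $\varepsilon_\nu$ on $G_\nu$. Choose $\delta_1>\varepsilon_1>\delta_2>\varepsilon_2>\cdots$ successively, so small that both sums are smooth and
$$\int_{G_\nu}\delta^2\,dt\ge\nu^2\varepsilon_\nu,\qquad\sum_{l>\nu}\int_{G_l}\delta\,dt\le\frac{\varepsilon_\nu}\nu .$$
Then (16) and (17) hold for $s_\nu=\nu\varepsilon_\nu$.

For $i\in S\setminus\{3\}$ we have $Q_{i,s}(h^*)=0$ for all $s$. Since $\Pi_3(\bar x+sh^*)=(\varepsilon-s\zeta)\delta d_3$, we have $Q_{3,s}(h^*)\le C/\nu$ for $s=\varepsilon_\nu$. For $i\notin S$, $Q_i$ is a quadratic form with smooth coefficients, and $Q_{i,s}(h_s)\to Q_i(h)$ whenever $h_s\rightharpoonup h$. So $\sum\tau_iQ_{i,s}(h^*)$ is bounded along $s=\varepsilon_\nu$. Together with (17), this excludes a Mosco limit.

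Let $\langle\cdot,\cdot\rangle$ be the scalar product with quadratic form $\|h\|^2+\sum_{i\notin S}\tau_iQ_i(h)$. Choose the $m_i$ so that $\ell_1=-\ell_2=-\langle h^*,\cdot\rangle$ and the other $\ell_i$ vanish. Then $\bar x=x(\tau)$. Let $\sigma=(\frac12,-\frac12,0,\dots,0)$. The difference quotients $h_s$ minimize (15), so $h_s$ and $Q_{i,s}(h_s)$ are bounded.

Along $s=\varepsilon_\nu$, comparison with $h^*$ shows that every weak cluster point $h$ satisfies
$$\tfrac12\langle h,h\rangle-\langle h^*,h\rangle\le-\tfrac12\langle h^*,h^*\rangle .$$
Thus $h=h^*$ and $r(h_s(0))\to1$. Along $s=\nu\varepsilon_\nu$, (17) gives $\limsup r(h_s(0))\le0$. Hence $h_s$ has no weak limit. □

**Corollary 2.** *Let the $B_i$ be constant, with no range contained in the sum of the others. The following are equivalent:*

(a) *the ranges have the Chinese remainder property;*

(b) *$\sum\tau_iQ_{i,s}$ has a Mosco limit for all $\bar x\in W^{2,\infty}$, all multipliers and all positive weights;*

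(c) *the conclusions of Corollary 1 hold for all boundary values and all $f^i$ satisfying (A2);*

(d) *$x(\tau)$ is directionally differentiable at all positive weights, for every problem as in Section 5.*

**Remark 2.** The proof of Theorem 5 uses $y_i$ only for $i=1,2$ and $i\notin S$. It therefore also applies to the three roots
$$(x_1^2+x_2^2)^{1/2},\qquad(x_3^2+x_4^2)^{1/2},\qquad|x_2-x_4|$$
in $\mathbb R^4$. We do not claim that (C) is necessary for every family in which one range lies in the sum of the others. However, any constant family satisfies the hypothesis of Corollary 2 once the square of a separate new variable is added under each root, and this operation does not affect (C).
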